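\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\TXs}[1]{\overline{T}_{X,#1}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\lsup}{\overline{\lambda}}
\newcommand{\linf}{\underline{\lambda}}

\title{On the upper and lower limits of iterated equilibrium distributions for lifetimes with finite moments of all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

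\begin{document}

\maketitle

\begin{abstract}
For every nonnegative, nonzero random variable $X$ with finite moments of all orders, we compute the upper and lower pointwise limits of its iterated equilibrium distributions from the maximizer of $u^t\,\dP(X\geq u)$. In particular, the iterates converge to the exponential distribution with rate $\lambda\in(0,+\infty)$ if and only if $Q(u)=-\log\dP(X\geq u)\sim\lambda u$. The formulas extend to rescaled iterates, provided the scaling sequence is asymptotically constant over windows of logarithmic length. We also find the worst case convergence rate, with its best constant, when $Q(u)=u+O(u^\beta)$ with $0<\beta<1$, and the logarithmic asymptotics of the iterated tails, with a converse, when $Q$ is regularly varying with positive index.
\end{abstract}

\section{Introduction}
The equilibrium distribution of a lifetime is obtained by integrating its tail and normalizing the result. Repeating this operation gives the iterated distributions, on which Averous and Meste~\cite{AM89} and Fagiuoli and Pellerey~\cite{FP93} built notions of ageing and stochastic orders. Their tails are normalized stop-loss moments, so their behavior after many steps is also of actuarial interest. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} found the pointwise limit of the iteration when it starts from a Gamma or a Weibull distribution. We determine the upper and lower pointwise limits for every initial distribution that can be iterated indefinitely.

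Throughout the paper, $X$ is a nonnegative random variable such that $\dP(X>0)>0$ and $m_n=\dE X^n$ is finite for every $n\geq1$. No density is required. We write
$$
S(u)=\dP(X\geq u)\qquad\mbox{and}\qquad Q(u)=-\log S(u)\in[0,+\infty].
$$
When $X$ has a density, $Q$ is the integral of its failure rate.
\begin{definition}
\label{def:iter}
For $x\geq0$, put $\TXs{1}(x)=\dP(X>x)$. For $s\geq2$, the $s-$iterated distribution induced by $X$ is the distribution with tail
$$
\TXs{s}(x)=\frac{\int_x^\infty\TXs{s-1}(u)\,du}{\int_0^\infty\TXs{s-1}(u)\,du}.
$$
\end{definition}
The recursion has a well known solution.
\begin{theorem}[see Lemma~2 and Remark~3 in Arab and Oliveira~\cite{AO19}]
For every $n\geq1$ and $x\geq0$,
\begin{equation}
\label{eq:rep}
G_n(x):=\TXs{n+1}(x)=\frac{\dE(X-x)_+^n}{m_n}.
\end{equation}
\end{theorem}
\begin{remark}
Absolute continuity plays no role in (\ref{eq:rep}). The formula follows by induction from $\int_x^\infty\dP(X>u)\,du=\dE(X-x)_+$ and $\int_x^\infty\dE(X-u)_+^n\,du=\frac{1}{n+1}\dE(X-x)_+^{n+1}$.
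\end{remark}

The main results in \cite{AHO19} state that, for fixed $x>0$, $\TXs{s}(x)\rightarrow e^{-x}$ if $X$ is $\Gamma(\alpha,1)$ distributed, and that, if $Q(u)=u^\alpha$, the limit is $0$, $e^{-x}$ or $1$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. The same iteration had been considered by Zb\u{a}ganu~\cite{Z10}, who obtained the exponential limit when the failure rate has a finite positive limit; see also Abel et al.~\cite{AFGI10} for a related question about moments. The rescaled iterates $G_n(c_nx)$ go back to Harkness and Shantaram~\cite{HS69}, who treated bounded variables and gave sufficient conditions for convergence in terms of moments. The possible limits, which need not be exponential when $c_n$ grows geometrically, were studied by Shantaram and Harkness~\cite{SH72}, van Beek and Braat~\cite{BB73} and Vardi et al.~\cite{VSL81}. Assuming $\limsup c_{n+1}/c_n<\infty$, Jedidi et al.~\cite{JBH24} gave necessary and sufficient conditions for convergence through the size biased versions of $X$ and their Mellin transforms. Thus, as far as we know, the available conditions on the tail are only sufficient, while the exact conditions involve moments or size biased laws of unbounded order.

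Our results are expressed through a function that is read directly from the tail.
\begin{definition}
\label{def:xi}
For $t>0$, the contact point $\xi(t)$ is the largest $u>0$ at which $u^tS(u)$ attains its maximum. Moreover,
$$
\linf=\liminf_{t\rightarrow+\infty}\frac{t}{\xi(t)}\qquad\mbox{and}\qquad\lsup=\limsup_{t\rightarrow+\infty}\frac{t}{\xi(t)}.
$$
\end{definition}
The contact point exists because $u^tS(u)$ is upper semicontinuous, is not identically zero, and tends to $0$ at both ends of $(0,+\infty)$. It is the last point where $S$ touches the smallest multiple of $u^{-t}$ lying above it. We shall prove that, with no further assumption on $X$, for every $x>0$,
\begin{equation}
\label{eq:intro}
\liminf_{s\rightarrow+\infty}\TXs{s}(x)=e^{-\lsup x}\qquad\mbox{and}\qquad\limsup_{s\rightarrow+\infty}\TXs{s}(x)=e^{-\linf x},
\end{equation}
where $e^{-\infty}=0$. This gives a necessary and sufficient condition for each of the three kinds of limit found in \cite{AHO19}, and it measures the oscillation when there is no limit.

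In Section~2, we bound the iterated tails in terms of contact points, with an error that does not depend on $X$. In Section~3, we prove our main result, Theorem~\ref{thm:main}, which extends (\ref{eq:intro}) to scaling sequences $c_n$ that are asymptotically constant over windows of length $\log n$, and we show that this restriction cannot be relaxed when $nc_n$ is nondecreasing. Geometrically growing sequences are therefore outside our scope. In Section~4, we show that the limit is exponential with rate $\lambda\in(0,+\infty)$ exactly when $Q(u)\sim\lambda u$, and we find the optimal convergence rate under a power bound on the remainder. Section~5 deals with regularly varying $Q$ and with the degenerate limits.

\section{Moment bounds for iterated distributions}
We first collect the elementary properties of the contact points.
\begin{lemma}
\label{lem:xi}
For every $u,t>0$,
\begin{equation}
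\label{eq:contact}
Q(u)\geq Q(\xi(t))+t\log\frac{u}{\xi(t)},
\end{equation}
and, for $0<t<t'$,
\begin{equation}
\label{eq:incr}
t\log\frac{\xi(t')}{\xi(t)}\leq Q(\xi(t'))-Q(\xi(t))\leq t'\log\frac{\xi(t')}{\xi(t)}.
\end{equation}
The function $\xi$ is nondecreasing and converges, as $t\rightarrow+\infty$, to the right endpoint of the support of $X$.
\end{lemma}
\begin{proof}
Inequality (\ref{eq:contact}) is the maximality of $\xi(t)$ written with logarithms. Using it for $(u,t)=(\xi(t'),t)$ and for $(\xi(t),t')$ gives (\ref{eq:incr}), and comparing the two ends of (\ref{eq:incr}) gives $\xi(t)\leq\xi(t')$. As $S(\xi(t))>0$, the point $\xi(t)$ does not exceed the right endpoint. Finally, if $S(v)>0$, then $\xi(t)^t\geq v^tS(v)$, so $\liminf_{t\rightarrow+\infty}\xi(t)\geq v$.
\end{proof}
Since $\xi$ is monotone, $\linf$ and $\lsup$ do not change if $t$ is restricted to the integers.

Let $X_{(n)}$ be the size biased version of $X$ of order $n$, that is, a positive random variable with distribution $m_n^{-1}u^n\,\dP(X\in du)$. Then (\ref{eq:rep}) becomes
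\begin{equation}
\label{eq:bias}
G_n(x)=\dE\left(1-\frac{x}{X_{(n)}}\right)_+^n.
\end{equation}
This representation is also the starting point in \cite{JBH24}. To locate $X_{(n)}$, we compare a moment with the maximum of its integrand, as is usual in Tauberian theorems of exponential type (see Kasahara~\cite{K78}). We take the contact points of the shifted orders $n\pm k$, which avoids any regularity assumption.
\begin{proposition}
\label{prop:mom}
Let $2\leq k<n$ be integers, $\delta>0$ and $\eta=ne^{-k\delta}$. Then
$$
\dP\left(X_{(n)}>e^\delta\xi(n+k)\right)\leq\eta
\qquad\mbox{and}\qquad
\frac{m_{n-1}}{m_n}\leq\frac{(1+\eta)e^\delta}{\xi(n-k)}.
$$
\end{proposition}
\begin{proof}
If $a=\xi(t)$, then $S(u)\leq S(a)a^tu^{-t}$ for every $u>0$, and $a^nS(a)\leq m_n$ by Markov's inequality. Choosing $t=n+k$ and $b=e^\delta a$, we obtain
\begin{eqnarray*}
\dE\left(X^n\mathbf{1}_{\{X>b\}}\right)&\leq&b^nS(b)+\int_b^\infty nu^{n-1}S(u)\,du\\
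&\leq&\left(1+\frac nk\right)S(a)a^{n+k}b^{-k}\;\leq\;\left(1+\frac nk\right)e^{-k\delta}m_n.
\end{eqnarray*}
As $1+\frac nk\leq n$, the first inequality is proved. Now choose $t=n-k$ and $b=e^{-\delta}a$. Then
$$
\dE\left(X^{n-1}\mathbf{1}_{\{X\leq b\}}\right)\leq\int_0^b(n-1)u^{n-2}S(u)\,du\leq\frac{n-1}{k-1}S(a)a^{n-k}b^{k-1}\leq\frac{\eta\,m_n}{b}.
$$
Adding $\dE(X^{n-1}\mathbf{1}_{\{X>b\}})\leq m_n/b$ gives the second inequality.
\end{proof}
\begin{theorem}
\label{thm:bounds}
With $k$, $n$, $\delta$ and $\eta$ as in Proposition~\ref{prop:mom}, and $x\geq0$, put
$$
y=\frac{(1+\eta)e^\delta nx}{\xi(n-k)}\qquad\mbox{and}\qquad z=\frac{e^{-\delta}nx}{\xi(n+k)}.
$$
Then
\begin{equation}
\label{eq:bounds}
\left(1-\frac yn\right)_+^n\leq G_n(x)\leq e^{-z}+\eta\left(1-e^{-z}\right).
\end{equation}
\end{theorem}
\begin{proof}
The function $v\mapsto(1-xv)_+^n$ is convex and nonincreasing, and $\dE(1/X_{(n)})=m_{n-1}/m_n$. Hence the lower bound follows from (\ref{eq:bias}), Jensen's inequality and Proposition~\ref{prop:mom}. The integrand in (\ref{eq:bias}) is at most $e^{-z}$ when $X_{(n)}\leq e^\delta\xi(n+k)$, and at most $1$ on the complementary event, whose probability is at most $\eta$. This gives the upper bound.
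\end{proof}
We will use two elementary inequalities: for $x,y\geq0$ and $\mu,\nu>0$,
\begin{equation}
\label{eq:elem}
0\leq e^{-y}-\left(1-\frac yn\right)_+^n\leq\frac1n
\qquad\mbox{and}\qquad
\left|e^{-\mu x}-e^{-\nu x}\right|\leq\frac1e\left|\log\frac\mu\nu\right|.
\end{equation}
The first one is clear for $y>n$. For $y\leq n$, it follows from $1\geq e^y(1-\frac yn)^n\geq(1-\frac{y^2}{n^2})^n\geq1-\frac{y^2}{n}$ and $y^2e^{-y}\leq1$. The second holds because the derivative of $e^{-\mu x}$ with respect to $\log\mu$ has absolute value $\mu xe^{-\mu x}\leq e^{-1}$.
\begin{corollary}
\label{cor:sandwich}
For all integers $2\leq k<n$ and every $x\geq0$,
$$
\exp\left(-\frac{nx}{\xi(n-k)}\right)-\frac{3\log n}{k}\leq G_n(x)\leq\exp\left(-\frac{nx}{\xi(n+k)}\right)+\frac{3\log n}{k}.
$$
\end{corollary}
\begin{proof}
Take $\delta=\frac{2\log n}{k}$ in Theorem~\ref{thm:bounds}, so that $\eta=\frac1n$. By (\ref{eq:elem}), each side of (\ref{eq:bounds}) differs from the corresponding exponential above by at most $\frac\delta e+\frac2n$. As $n\geq3$ and $k<n$, this is at most $\frac{3\log n}{k}$.
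\end{proof}

\section{Limits of iterated distributions}
Corollary~\ref{cor:sandwich} bounds the iterated tails by means of the contact points. Applied at neighboring steps, it also bounds the contact points by means of the iterated tails. This symmetry is the source of all the converse statements below.
\begin{lemma}
\label{lem:interlace}
Let $(c_n)$ be a positive sequence, and define $g_n(x)=G_n(c_nx)$ and $h_n(x)=\exp(-xnc_n/\xi(n))$. If $k$ is an integer with $2\leq k<\frac n2$, then, on $[0,+\infty)$,
\begin{equation}
\label{eq:interlace}
h_{n-k}-\varepsilon_{n,k}\leq g_n\leq h_{n+k}+\varepsilon_{n,k}
\qquad\mbox{and}\qquad
g_{n-k}-\varepsilon_{n,k}\leq h_n\leq g_{n+k}+\varepsilon_{n,k},
\end{equation}
where
$$
\varepsilon_{n,k}=\frac{3\log(2n)}{k}+\max_{j\in\{-k,k\}}\left|\log\frac{(n+j)c_{n+j}}{nc_n}\right|.
$$
\end{lemma}
\begin{proof}
For the first pair of inequalities, apply Corollary~\ref{cor:sandwich} to $G_n(c_nx)$, and use (\ref{eq:elem}) to replace $nc_n$ by $(n-k)c_{n-k}$ in the lower bound and by $(n+k)c_{n+k}$ in the upper bound. For the second pair, apply the upper bound of the corollary to $G_{n-k}(c_{n-k}x)$ and the lower bound to $G_{n+k}(c_{n+k}x)$. Both involve $\xi(n)$, and (\ref{eq:elem}) allows us to replace $(n\pm k)c_{n\pm k}$ by $nc_n$.
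\end{proof}
We may now prove the main result.
\begin{theorem}
\label{thm:main}
Let $X$ be a nonnegative random variable with $\dP(X>0)>0$ and finite moments of all orders, and let $(c_n)$ be a positive sequence such that
\begin{equation}
\label{eq:L}
\lim_{n\rightarrow+\infty}\;\max_{1\leq j\leq\log n}\left|\frac{c_{n+j}}{c_n}-1\right|=0.
\end{equation}
Then, for every $x>0$,
\begin{eqnarray*}
\liminf_{n\rightarrow+\infty}\TXs{n+1}(c_nx)&=&\exp\left(-x\limsup_{n\rightarrow+\infty}\frac{nc_n}{\xi(n)}\right),\\
\limsup_{n\rightarrow+\infty}\TXs{n+1}(c_nx)&=&\exp\left(-x\liminf_{n\rightarrow+\infty}\frac{nc_n}{\xi(n)}\right).
\end{eqnarray*}
In particular, $\TXs{n+1}(c_nx)\rightarrow e^{-x}$ for one, or for every, $x>0$ if and only if $\xi(n)\sim nc_n$.
\end{theorem}
\begin{proof}
Fix $M>0$ and take $k=k_n=\lceil M\log n\rceil$ in Lemma~\ref{lem:interlace}. For large $n$, one may go from $n-k$ to $n$, and from $n$ to $n+k$, in a bounded number of steps, each no longer than the logarithm of its starting point. So (\ref{eq:L}) implies $c_{n\pm k}/c_n\rightarrow1$, and therefore $\varepsilon_{n,k}\rightarrow\frac3M$. Since $n\pm k\rightarrow+\infty$, the first pair of inequalities in (\ref{eq:interlace}) gives
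$$
\liminf h_n(x)-\frac3M\leq\liminf g_n(x)\qquad\mbox{and}\qquad\limsup g_n(x)\leq\limsup h_n(x)+\frac3M.
$$
The second pair gives the same relations with $g_n$ and $h_n$ interchanged. Letting $M\rightarrow+\infty$, we conclude that $g_n(x)$ and $h_n(x)$ have the same lower limit and the same upper limit.
\end{proof}
The choice $c_n=1$ describes the iteration without rescaling.
\begin{corollary}
\label{cor:main}
The identities (\ref{eq:intro}) hold for every $x>0$. Consequently, $\TXs{s}(x)$ converges for some $x>0$ if and only if $t/\xi(t)$ has a limit $\lambda\in[0,+\infty]$, and then $\TXs{s}(x)\rightarrow e^{-\lambda x}$ for every $x>0$.
\end{corollary}
\begin{remark}
If $X$ is unbounded and has a continuous failure rate $r$, then differentiating $t\log u-Q(u)$ at its maximum gives $t/\xi(t)=r(\xi(t))$. So the iterates converge exactly when the failure rate converges along the contact points. If $X$ is bounded with right endpoint $\omega$, then $\xi(n)\rightarrow\omega$, and the choice $c_n=\omega/n$ recovers the exponential limit found in \cite{HS69}.
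\end{remark}

Condition (\ref{eq:L}) holds for every regularly varying sequence, and also for $c_n=\exp(n^\gamma)$ with $0<\gamma<1$. The next result shows that $\log n$ is the correct window. As $nc_n$ is being compared with the nondecreasing sequence $\xi(n)$, we consider scalings for which $nc_n$ is nondecreasing. Among these, (\ref{eq:L}) is necessary for the conclusion of Theorem~\ref{thm:main} to hold for every $X$.
\begin{theorem}
\label{thm:optimal}
Let $(c_n)$ be a positive sequence such that $nc_n$ is nondecreasing and (\ref{eq:L}) fails. Then there exists a positive random variable $X$, with finite moments of all orders, such that $\xi(n)\sim nc_n$ but, for some $x>0$, $\TXs{n+1}(c_nx)$ does not converge to $e^{-x}$.
\end{theorem}
\begin{proof}
Put $b_n=nc_n$ and $k_n=\lfloor\log n\rfloor$. By monotonicity, (\ref{eq:L}) is equivalent to $b_{n+k_n}/b_n\rightarrow1$. Hence there are $\delta\in(0,\frac14]$ and an infinite set $\mathcal{N}$ such that $b_{n+k_n}\geq e^{2\delta}b_n$ for $n\in\mathcal{N}$. In particular $b_n\rightarrow+\infty$, so, passing to a subset of $\mathcal{N}$, we may assume that the intervals $[e^{-\delta}b_n,e^{2\delta}b_n]$, $n\in\mathcal{N}$, are disjoint. We proceed in three steps.

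\begin{description}
\item[{\rm\textit{Construction of $X$}.}] Let $\nu(v)=0$ for $v<b_1$ and $\nu(v)=i+\frac12$ for $b_i\leq v<b_{i+1}$. Let $Y$ have tail
$$
S_0(u)=\exp\left(-\int_0^u\frac{\nu(v)}{v}\,dv\right).
$$
For every $n\geq1$, the function $\psi_n(u)=u^nS_0(u)$ is strictly increasing on $(0,b_n]$ and strictly decreasing on $[b_n,+\infty)$. Denote its maximum by $w_n$. As every $\psi_n$ is bounded, all moments of $Y$ are finite.

For $n\in\mathcal{N}$, place in $I_n=[e^{-\delta}b_n,e^\delta b_n]$ the grid of points $b_ne^{\delta i/k_n}$, $i=-k_n,\ldots,k_n$. If $Y$ falls in one of these intervals, let $X$ be the largest grid point not exceeding $Y$. Otherwise, let $X=Y$. Then $0<X\leq Y$.

\item[{\rm\textit{The contact points}.}] Let $D$ be what remains of $(0,+\infty)$ after removing the open gaps between consecutive points of each grid. We have $S=S_0$ on $D$, while $S=S_0(p')$ on a gap $(p,p')$. Thus, for every $n\geq1$, $\xi(n)$ belongs to $D$ and maximizes $\psi_n$ over $D$. It follows that $\xi(n)=b_n$ if $b_n\in D$, and that otherwise $\xi(n)$ is an endpoint of the gap containing $b_n$. The ratio $p'/p$ tends to $1$ as the gap moves to infinity, so $\xi(n)\sim b_n$.

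\item[{\rm\textit{Failure of convergence}.}] Let $n\in\mathcal{N}$. Each grid point contributes at most $w_n$ to $m_n$, so $\dE(X^n\mathbf{1}_{\{X\in I_n\}})\leq(2k_n+1)w_n$. On $[b_n,e^{2\delta}b_n)$ we have $\nu\leq n+k_n$, hence $\psi_n\geq w_ne^{-2\delta k_n}\geq w_n/\sqrt n$. Since $[e^\delta b_n,e^{2\delta}b_n]\subset D$,
$$
m_n\geq n\int_{e^\delta b_n}^{e^{2\delta}b_n}\psi_n(u)\,\frac{du}{u}\geq\delta\sqrt n\,w_n.
$$
Therefore $\dP(X_{(n)}\in I_n)\rightarrow0$ along $\mathcal{N}$. On the other hand, by (\ref{eq:bias}) and (\ref{eq:elem}), $G_n(c_nx)$ differs from $\dE\exp(-xb_n/X_{(n)})$ by at most $\frac1n$. If it converged to $e^{-x}$ for every $x>0$, the continuity theorem for Laplace transforms would give $b_n/X_{(n)}\rightarrow1$ in probability, a contradiction.
\end{description}
\end{proof}

\section{Iterated distributions induced by Gamma-type tails}
When $Q$ is regularly varying, the conditions on $\xi$ can be translated into conditions on $Q$. We write $f\in\RV_\alpha$ if $f$ is measurable, eventually positive, and $f(yu)/f(u)\rightarrow y^\alpha$ as $u\rightarrow+\infty$, for every $y>0$. Two standard facts will be needed.
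\begin{lemma}[Theorems~1.5.2 and~1.5.12 in Bingham et al.~\cite{BGT87}]
\label{lem:BGT}
Let $f\in\RV_\alpha$. The convergence $f(yu)/f(u)\rightarrow y^\alpha$ is uniform for $y$ in compact subsets of $(0,+\infty)$. If $f$ is nondecreasing and $\alpha>0$, then $f^\leftarrow(t)=\inf\{u>0:f(u)>t\}$ belongs to $\RV_{1/\alpha}$, and $f(f^\leftarrow(t))\sim f^\leftarrow(f(t))\sim t$.
\end{lemma}
The next lemma is a variant of the classical duality between regularly varying conjugate functions (see Sections~1.8 and~4.12 in \cite{BGT87}). We prove it in the form needed here.
\begin{lemma}
\label{lem:RV}
Assume $X$ is unbounded and $\alpha\in(0,+\infty)$. Then $Q\in\RV_\alpha$ if and only if $\xi\in\RV_{1/\alpha}$. In that case, $\xi(t)\sim Q^\leftarrow(t/\alpha)$ and $Q(u)\sim\xi^\leftarrow(u)/\alpha$.
\end{lemma}
\begin{proof}
Put $q(t)=Q(\xi(t))$. By Lemma~\ref{lem:xi}, both $\xi$ and $q$ are nondecreasing and tend to $+\infty$. Assume $Q\in\RV_\alpha$. Taking $u=y\xi(t)$ in (\ref{eq:contact}), we get, for each $y>0$,
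$$
\frac{t}{q(t)}\log y\leq\frac{Q(y\xi(t))}{Q(\xi(t))}-1\longrightarrow y^\alpha-1.
$$
Dividing by $\log y$, and letting $y\downarrow1$ and $y\uparrow1$, we find $t/q(t)\rightarrow\alpha$. By Lemma~\ref{lem:BGT}, $\xi(t)\sim Q^\leftarrow(q(t))\sim Q^\leftarrow(t/\alpha)$, so $\xi\in\RV_{1/\alpha}$.

Conversely, assume $\xi\in\RV_{1/\alpha}$. Fix $\rho>1$ and put $\kappa=\frac{\log\rho}{\alpha(\rho-1)}$. By (\ref{eq:incr}), as $j\rightarrow+\infty$,
$$
(1+o(1))\,\rho^j\,\frac{\log\rho}{\alpha}\leq q(\rho^{j+1})-q(\rho^j)\leq(1+o(1))\,\rho^{j+1}\,\frac{\log\rho}{\alpha}.
$$
Summing over $j$ shows that the limit points of $q(\rho^j)/\rho^j$ lie in $[\kappa,\rho\kappa]$. By monotonicity, those of $q(t)/t$ lie in $[\kappa/\rho,\rho^2\kappa]$. Letting $\rho\downarrow1$ gives $q(t)\sim t/\alpha$. For large $u$ and $\tau=\xi^\leftarrow(u)$, we have $\xi(\tau-1)\leq u<\xi(\tau+1)$, so $q(\tau-1)\leq Q(u)\leq q(\tau+1)$. Hence $Q(u)\sim\xi^\leftarrow(u)/\alpha$, and $Q\in\RV_\alpha$.
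\end{proof}
We can now identify all the distributions that share the limit behavior of the Gamma family.
\begin{theorem}
\label{thm:gamma}
Let $\lambda\in(0,+\infty)$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $Q(u)/u\rightarrow\lambda$, as $u\rightarrow+\infty$;
\item[(b)] $\lim_{s\rightarrow+\infty}\TXs{s}(x)=e^{-\lambda x}$, for some $x>0$;
\item[(c)] the $s-$iterated distribution converges in total variation to the exponential distribution with rate $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:main}, (b) is equivalent to $\xi(t)\sim t/\lambda$. This relation and (a) each force $X$ to be unbounded, and they are equivalent by Lemma~\ref{lem:RV} with $\alpha=1$. Clearly (c) implies (b). If (b) holds, then Corollary~\ref{cor:main} gives the convergence at every $x>0$. For $s\geq3$, the functions $\TXs{s}$ are convex and differentiable, and their limit is differentiable, so their derivatives converge to $-\lambda e^{-\lambda x}$ on $(0,+\infty)$. Scheff\'e's lemma then gives (c).
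\end{proof}
For an absolutely continuous $X$, condition (a) says that the averages of the failure rate converge to $\lambda$. It holds, for instance, for every periodic failure rate with mean $\lambda$. It also holds for lattice distributions such as the negative binomial.

We turn to the convergence rate. By a change of scale we may take $\lambda=1$, and we put
$$
d_n=\sup_{x\geq0}\left|\TXs{n+1}(x)-e^{-x}\right|.
$$
\begin{proposition}
\label{prop:rate}
Assume $Q(u)\sim u$, and let $0<\gamma<\frac12$. Then, with both sides possibly infinite,
$$
\limsup_{n\rightarrow+\infty}n^\gamma d_n=\frac1e\limsup_{t\rightarrow+\infty}t^\gamma\left|\frac{\xi(t)}{t}-1\right|.
$$
\end{proposition}
\begin{proof}
Let $\ell_n=n/\xi(n)$, which tends to $1$, and $d_n'=\sup_{x\geq0}|e^{-\ell_nx}-e^{-x}|$. Apply Lemma~\ref{lem:interlace} with $c_n=1$ and $k=\lceil\sqrt n\rceil$, so that $\varepsilon_{n,k}=O(n^{-1/2}\log n)=o(n^{-\gamma})$. It gives
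$$
d_n\leq\max(d'_{n-k},d'_{n+k})+\varepsilon_{n,k}\qquad\mbox{and}\qquad d'_n\leq\max(d_{n-k},d_{n+k})+\varepsilon_{n,k}.
$$
As $n\pm k\sim n$, the sequences $n^\gamma d_n$ and $n^\gamma d_n'$ have the same upper limit. By (\ref{eq:elem}), $|e^{-\ell_n}-e^{-1}|\leq d_n'\leq e^{-1}|\log\ell_n|$, so $d_n'=(e^{-1}+o(1))\,|\xi(n)/n-1|$. Finally, for $n\leq t\leq n+1$, we have $\frac{\xi(n)}{n}-O(\frac1n)\leq\frac{\xi(t)}{t}\leq\frac{\xi(n+1)}{n+1}+O(\frac1n)$, so the upper limit is the same over the integers and over the reals.
\end{proof}
A relative error of order $u^{\beta-1}$ in $Q$ may thus produce an error as large as its square root in the iterated tails, but no larger, as we show next.
\begin{theorem}
\label{thm:rate}
Let $0<\beta<1$ and $A>0$. If
\begin{equation}
\label{eq:rem}
\limsup_{u\rightarrow+\infty}\frac{|Q(u)-u|}{u^\beta}\leq A,
\end{equation}
then
$$
\limsup_{n\rightarrow+\infty}n^{(1-\beta)/2}\,d_n\leq\frac{2\sqrt A}{e}.
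$$
For every such $\beta$ and $A$, equality holds for some $X$ satisfying (\ref{eq:rem}).
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:rate} with $\gamma=\frac{1-\beta}{2}$.
\begin{description}
\item[{\rm\textit{The upper bound}.}] Write $\xi(t)=t(1+y)$, where $y=y(t)\rightarrow0$ by Lemma~\ref{lem:RV}. Taking $u=t$ in (\ref{eq:contact}) gives $Q(\xi(t))-Q(t)\leq t\log(1+y)$. Hence
$$
t\left(y-\log(1+y)\right)\leq\left(Q(t)-t\right)-\left(Q(\xi(t))-\xi(t)\right)\leq(2A+o(1))t^\beta.
$$
Since $y-\log(1+y)=(\frac12+o(1))y^2$, it follows that $\limsup t^\gamma|y|\leq2\sqrt A$.

\item[{\rm\textit{The case of equality}.}] Let $Y$ have tail $e^{-Q_0}$, where $Q_0(u)=u+Au^\beta$. Put $a_j=4^j$ and, for large $j$, define $a_j'$ by $Q_0(a_j')=a_j-Aa_j^\beta$. As $Q_0'\geq1$, we have $0<a_j-a_j'\leq2Aa_j^\beta$, so the intervals $J_j=[a_j',a_j]$ are disjoint from some index $j_0$ on. Let $X=a_j$ if $Y\in J_j$ with $j\geq j_0$, and $X=Y$ otherwise. Then $Q=a_j-Aa_j^\beta$ on $J_j$, and $Q=Q_0$ outside these intervals. On $J_j$, $Q(u)-u$ decreases from $A(a_j')^\beta$ to $-Aa_j^\beta$, so (\ref{eq:rem}) holds.

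Fix $0<B<2\sqrt A$ and let $t_j=a_j-Ba_j^{1-\gamma}$. The point $\xi(t_j)$ maximizes
$$
\Phi_j(u)=t_j\log\frac{u}{t_j}+t_j-Q(u),
$$
and a Taylor expansion gives $\Phi_j(a_j)=(A-\frac{B^2}{2}+o(1))a_j^\beta$. Since $\xi(t_j)\sim t_j\sim a_j$, for large $j$ the point $\xi(t_j)$ lies in no $J_i$ with $i\neq j$. If it were also outside $J_j$, the inequality $t_j\log(u/t_j)\leq u-t_j$ would give
$$
\Phi_j(\xi(t_j))\leq-A\xi(t_j)^\beta=-(A+o(1))a_j^\beta.
$$
For large $j$ this is smaller than $\Phi_j(a_j)$, because $B^2<4A$. So $\xi(t_j)\in J_j$ and, as $\Phi_j$ is increasing on $J_j$, $\xi(t_j)=a_j$. Therefore $t_j^\gamma(\xi(t_j)/t_j-1)\rightarrow B$. The variable $X$ does not depend on $B$, so we may let $B\uparrow2\sqrt A$.
\end{description}
\end{proof}
\begin{example}
The Gamma family itself converges faster. If $X$ is $\Gamma(\alpha,1)$ distributed, with $\alpha>0$, a translation in the integral (\ref{eq:rep}) gives $G_n(x)=e^{-x}\,\dE(1+x/Z_n)^{\alpha-1}$, where $Z_n$ is $\Gamma(n+\alpha,1)$ distributed. For an integer $p\geq\max(2,\alpha)$, there is a constant $C$ such that $|(1+y)^{\alpha-1}-1-(\alpha-1)y|\leq C(y^2+y^p)$ for all $y\geq0$. As $\dE Z_n^{-1}=(n+\alpha-1)^{-1}$ and $\dE Z_n^{-j}=O(n^{-j})$, we obtain, uniformly in $x\geq0$,
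$$
\TXs{n+1}(x)=e^{-x}\left(1+\frac{(\alpha-1)x}{n}\right)+O(n^{-2}),
$$
so that $nd_n\rightarrow|\alpha-1|/e$.
\end{example}

\section{Iterated distributions induced by Weibull-type tails}
When the limit is $0$ or $1$, the additive error in Corollary~\ref{cor:sandwich} may hide the speed of convergence. Theorem~\ref{thm:bounds} retains enough information to estimate $\log G_n(x)$ for every unbounded $X$. Note that in this case $0<G_n(x)<1$ for $x>0$.
\begin{proposition}
\label{prop:speed}
Assume $X$ is unbounded, and fix $x>0$ and $\varepsilon\in(0,1)$. For every sufficiently large $n$,
\begin{equation}
\label{eq:speed}
(1-\varepsilon)\,\xi((1-\varepsilon)n)\leq\frac{nx}{-\log G_n(x)}\leq(1+\varepsilon)\,\xi((1+\varepsilon)n).
\end{equation}
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:bounds} with $k=\lfloor\varepsilon n\rfloor$ and a fixed $\delta>0$ such that $e^\delta<1+\varepsilon$, hence also $e^{-\delta}>1-\varepsilon$. Then $\eta$ tends to $0$ exponentially fast. Moreover $y=o(n)$ and $z=o(n)$, because $\xi(t)\rightarrow+\infty$. In particular, $\eta e^z\rightarrow0$. The lower bound in (\ref{eq:bounds}) gives $-\log G_n(x)\leq(1+o(1))y$. The upper bound gives
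$$
G_n(x)\leq e^{-z}\left(1+\eta(e^z-1)\right)\leq\exp\left(-z+\eta ze^z\right),
$$
so $-\log G_n(x)\geq(1+o(1))z$. Substituting $y$ and $z$, and using the monotonicity of $\xi$, we obtain (\ref{eq:speed}).
\end{proof}
\begin{theorem}
\label{thm:weibull}
Assume $X$ is unbounded and $\alpha\in(0,+\infty)$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $Q\in\RV_\alpha$;
\item[(b)] $-\log\TXs{n+1}(x)\sim x/c(n)$, for some $x>0$ and some $c\in\RV_{1/\alpha-1}$;
\item[(c)] $\TXs{n+1}(c(n)x)\rightarrow e^{-x}$, for some $x>0$ and some $c\in\RV_{1/\alpha-1}$.
\end{enumerate}
In that case, the relations in (b) and (c) hold for every $x>0$, with $c(t)=Q^\leftarrow(t/\alpha)/t$.
\end{theorem}
\begin{proof}
Fix $x>0$ and $c\in\RV_{1/\alpha-1}$, and put $b(t)=tc(t)$, so that $b\in\RV_{1/\alpha}$. In view of Lemma~\ref{lem:RV}, it is enough to show that each of the relations in (b) and (c) is equivalent to $\xi(t)\sim b(t)$.
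\begin{description}
\item[{\rm\textit{The relation in (b)}.}] Denote by $\theta_n$ the middle term of (\ref{eq:speed}), so that the relation reads $\theta_n\sim b(n)$. If $\xi(t)\sim b(t)$, the limit points of $\theta_n/b(n)$ lie between $(1-\varepsilon)^{1+1/\alpha}$ and $(1+\varepsilon)^{1+1/\alpha}$ for every $\varepsilon\in(0,1)$, so $\theta_n\sim b(n)$. Conversely, assume $\theta_n\sim b(n)$. Use the left inequality in (\ref{eq:speed}) with $n=\lceil t/(1-\varepsilon)\rceil$, and the right one with $n=\lfloor t/(1+\varepsilon)\rfloor$. They show that the limit points of $\xi(t)/b(t)$ lie between $(1+\varepsilon)^{-1-1/\alpha}$ and $(1-\varepsilon)^{-1-1/\alpha}$. Hence $\xi(t)\sim b(t)$.

\item[{\rm\textit{The relation in (c)}.}] By Lemma~\ref{lem:BGT}, the sequence $c(n)$ satisfies (\ref{eq:L}). By Theorem~\ref{thm:main}, the relation is therefore equivalent to $\xi(n)\sim b(n)$. This extends from integer to real arguments, because $\xi$ is monotone and $b(t)\sim b(\lfloor t\rfloor)\sim b(\lceil t\rceil)$.
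\end{description}
\end{proof}
For the Weibull family, this gives the speed at which the degenerate limits found in \cite{AHO19} are approached.
\begin{corollary}
\label{cor:weibull}
If $Q(u)\sim u^\alpha$, with $\alpha>0$, then, for every $x>0$, as $s\rightarrow+\infty$,
$$
-\log\TXs{s}(x)\sim\alpha^{1/\alpha}\,x\,s^{1-1/\alpha}.
$$
\end{corollary}

By Corollary~\ref{cor:main}, the limit of $\TXs{s}(x)$ is $1$ exactly when $\xi(t)/t\rightarrow+\infty$, and it is $0$ exactly when $\xi(t)/t\rightarrow0$. Theorem~\ref{thm:gamma} and the Weibull case might suggest that these conditions amount to $Q(u)/u\rightarrow0$ and $Q(u)/u\rightarrow+\infty$. Only one implication is true in each case.
\begin{proposition}
\label{prop:degenerate}
Fix $x>0$.
\begin{enumerate}
\item[(a)] If $Q(u)/u\rightarrow0$, then $\TXs{s}(x)\rightarrow1$.
\item[(b)] If $\TXs{s}(x)\rightarrow0$, then $Q(u)/u\rightarrow+\infty$.
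\item[(c)] If $Q(u)/(u\log u)\rightarrow+\infty$, then $\TXs{s}(x)\rightarrow0$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $X$ is bounded, then $Q$ is eventually infinite and $\xi$ is bounded, so the limit is $0$ and all three statements hold. Assume that $X$ is unbounded, so that $\xi(t)\rightarrow+\infty$. We combine Corollary~\ref{cor:main} with (\ref{eq:contact}). For (a), the choice $u=2\xi(t)$ gives $t\log2\leq Q(2\xi(t))=o(\xi(t))$. For (b), fix $M>0$. Since $\xi(t)=o(t)$, we have $\xi(Mu)\leq u/e$ for large $u$, and the choice $t=Mu$ gives $Q(u)\geq Mu$. For (c), the choice $u=1$ gives $t\log\xi(t)\geq Q(\xi(t))-Q(1)$, so $t/\xi(t)\rightarrow+\infty$.
\end{proof}
\begin{example}
Let $a_1=1$ and $a_{j+1}=a_je^{a_j}$, and let $t_j>0$ increase strictly to $+\infty$. Consider the distribution on $\{a_1,a_2,\ldots\}$ given by $Q(a_1)=0$ and $Q(a_{j+1})=Q(a_j)+t_ja_j$. Then $Q\geq t_ja_j$ on $(a_j,a_{j+1}]$, and
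$$
\frac{a_{j+1}^tS(a_{j+1})}{a_j^tS(a_j)}=e^{(t-t_j)a_j}.
$$
Hence $u^tS(u)$ is bounded for every $t$, all moments are finite, and $\xi(t)=a_{j+1}$ for $t_j\leq t<t_{j+1}$. Consequently, $\linf=\liminf t_j/a_{j+1}$ and $\lsup=\limsup t_j/a_j$. Three choices of $t_j$ complement the three parts of Proposition~\ref{prop:degenerate}.
\begin{enumerate}
\item[(a)] If $t_j=\sqrt{a_j}$, then $\lsup=0$, so $\TXs{s}(x)\rightarrow1$. However, $Q(2a_j)\geq a_j^{3/2}$, so $Q(u)/u$ is unbounded.
\item[(b)] If $t_j=a_{j+1}/\sqrt{a_j}$, then $Q(u)/u\geq\sqrt{a_j}$ on $(a_j,a_{j+1}]$, so the tail is lighter than every exponential. Nevertheless, $\linf=0$ and $\lsup=+\infty$. Thus, for every $x>0$, $\TXs{s}(x)$ has lower limit $0$ and upper limit $1$.
\item[(c)] If $t_j=Ma_{j+1}$, with $M>0$, then $\liminf Q(u)/(u\log u)\geq M$, because $\log a_{j+1}\sim a_j$. Here $\linf=M$, so $\limsup\TXs{s}(x)=e^{-Mx}>0$. Thus no finite lower bound for $Q(u)/(u\log u)$ ensures that the limit is $0$.
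\end{enumerate}
\end{example}
\begin{remark}
In terms of stop-loss moments, Theorem~\ref{thm:weibull} states that, if $Q\in\RV_\alpha$ with $\alpha>0$, then, for each fixed $x>0$,
$$
\dE(X-x)_+^n=\dE X^n\,\exp\left(-(1+o(1))\frac{nx}{Q^\leftarrow(n/\alpha)}\right).
$$
For a Weibull variable with $\alpha>1$, it is the ratio $\dE(X-x)_+^n/\dE X^n$ that tends to zero, and the closing remark of \cite{AHO19} should be read in this sense. The moments themselves tend to infinity, since $\dE(X-x)_+^n\geq2^nS(x+2)$.
\end{remark}

\end{document}
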